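# Superlinear Convergence of an Interior Point Method for Subanalytic Programs with Bounded Iterates, without Constraint Qualifications or Second Order Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior point method is presented for nonconvex problems with nonlinear equality and inequality constraints. The data are of class $C^3$, and the starting point satisfies the inequalities strictly. If the data are subanalytic (for instance, real analytic) and the iterates are bounded, then the whole sequence converges with a Q-order greater than one. All but finitely many iterations evaluate the data at one point and solve one system of linear equations. No constraint qualification, second order condition, strict complementarity or isolatedness is needed. The limit is an approximate KKT point of the problem or, if it is infeasible, of the problem of minimizing the violation. It is a KKT point under the Mangasarian–Fromovitz condition. The same rate holds for sufficiently smooth data which are not subanalytic, provided one accumulation point satisfies that condition and a growth condition of any finite order. The order of convergence depends on the problem. We prove that this is unavoidable for deterministic feasible methods using derivatives of bounded order. The results are asymptotic and assume exact arithmetic.

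**AMS subject classifications:** 65K05, 90C30, 90C51

**Key words:** general constrained optimization, interior point method, degenerate solution, global convergence, superlinear convergence.

## 1. Introduction

We study the nonlinear program

$$
\text{(P)}\qquad \begin{array}{ll}\min & f_0(x)\\ \text{s.t.} & f_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\\ & f_i(x)=0,\quad i\in L=\{m+1,\dots,m+l\},\end{array}
$$

in which $f_0,f_i:R^n\to R$ are of class $C^3$ and some point satisfies all the inequalities strictly.

QP-free methods replace the quadratic subproblems of sequential quadratic programming (SQP) by a few systems of linear equations (SLEs). A basic method of this type is due to Panier, Tits and Herskovits [20]. Tits et al. [24] turned it into a primal-dual interior point method for (P). Li, Lv and Jian [17] combined a working set with a semi-penalty function, and obtained a method which solves at most three SLEs per iteration. They proved that the accumulation points of a bounded run are KKT points under the linear independence constraint qualification (LICQ) and uniform bounds on the Hessian estimates. Their main result [17, Theorem 4.3] is one-step Q-superlinear convergence. It further requires the second order sufficient condition (SOSC), strict complementarity and a condition of Dennis–Moré type.

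Some of these hypotheses are absent from other results. The QP-free method of Chen, Wang and He [7] does not need strict complementarity, although the recent extension of QP-free methods to manifolds [23] still rests on the LICQ and the SOSC. Stabilized methods [11, 25] tolerate dependent gradients. Their theory, including the recent work [13, 26], is built around multipliers which satisfy the SOSC or are noncritical. Anitescu [3] needs only quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ), but solves quadratically constrained subproblems. For proximal Newton methods, degenerate solutions are treated by means of error bounds [15].

None of these results covers solutions with an arbitrary degree of degeneracy. Newton's method is already only linearly convergent for $\min x^4$. For semialgebraic and tame programs, Bolte and Pauwels [5] proved convergence of SQP methods under a constraint qualification, with rates which are sublinear in general. Deflation [16] restores quadratic convergence near an isolated singular root of a polynomial system, but it is local and uses derivatives whose order grows with the degeneracy.

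In this paper we show that superlinear convergence, at an eventual cost of one SLE per iteration, requires no regularity of the solution when the data are subanalytic. For bounded iterates, our method has the following properties:

- every iterate satisfies the inequalities strictly, and every accumulation point at which the Mangasarian–Fromovitz condition holds is a KKT point (Theorem 3.1);
- for subanalytic data, the whole sequence converges with a Q-order $\tau>1$, even if the limit is not isolated, has no Lagrange multiplier or is infeasible (Theorem 4.2);
- the same rate holds for sufficiently smooth data if one accumulation point satisfies the MFCQ and a growth condition of any finite order, which the method need not know (Theorem 4.2);
- in both cases, each iteration eventually consists of one SLE and one evaluation of the data with their first and second derivatives (Theorem 4.1).

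We also prove that no deterministic feasible method using derivatives of bounded order has an order $\tau>1$ per evaluation on all analytic problems (Theorem 5.1). To our knowledge, neither Theorem 4.2 nor Theorem 5.1 was known. In comparison with [17], we need smoother data and exact Hessians, we use no working set, and our merit function need not decrease at every iteration.

Several ingredients come from earlier work. The barrier-penalty function and extrapolation along its trajectory are due to Fiacco and McCormick [10]. Regularizing a path by a generic parameter is the idea of probability-one homotopies [8]. Interpolation in a fractional power of the path parameter, with a search for the denominator, is the endgame of Morgan, Sommese and Wampler [18]. For the definability and reparametrization of central paths of convex and complementarity problems, see [4, 12, 22]. Lemma 4.1 is a parametric variant of the Sard theorem of Kurdyka, Orro and Simon [14]. We use it to bound the conditioning of the paths by a power of the parameter which is the same for all problems. We then show that one Newton correction per step sustains a superlinear decrease of the parameter.

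Section 2 states the algorithm and shows that it is well defined. Section 3 treats global convergence, and Section 4 the rate. Section 5 contains the lower bound, and Section 6 some final comments.

## 2. The algorithm

We write $g_i=\nabla f_i$, denote the identity matrix by $E$, and put

$$
\bar X=\{x: f_i(x)\le0,\ i\in I\},\qquad \bar X_o=\{x: f_i(x)<0,\ i\in I\},\qquad I(x)=\{i\in I: f_i(x)=0\},
$$

$$
\mathcal L(x,u)=f_0(x)+\sum_{i\in I\cup L}u_if_i(x),\qquad
\Phi(x,u)=\begin{pmatrix}\nabla_x\mathcal L(x,u)\\ \min\{-f_I(x),u_I\}\\ f_L(x)\end{pmatrix}.
$$

The KKT pairs of (P) are the zeros of $\Phi$. For $x\in\bar X_o$, $\mu>0$ and $a\in R^n$, our merit function is

$$
\Psi_a(x,\mu)=p(x)+\mu f_0(x)+\mu^2b(x)+\mu^3a^{\mathrm T}x,\qquad
p=\frac12\sum_{i\in L}f_i^2,\quad b=-\sum_{i\in I}\frac1{f_i}.
$$

Derivatives of $\Psi_a$ are taken in $x$. Define the multiplier estimate $u=u(x,\mu)$ by

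$$
u_i=\mu/f_i(x)^2\quad(i\in I),\qquad u_i=f_i(x)/\mu\quad(i\in L). \tag{2.1}
$$

Then

$$
\nabla\Psi_a(x,\mu)=\mu\big(\nabla_x\mathcal L(x,u)+\mu^2a\big). \tag{2.2}
$$

Thus the stationary points of $\Psi_a(\cdot,\mu)$ correspond to solutions of the perturbed KKT system

$$
\nabla_x\mathcal L(x,u)+\mu^2a=0,\qquad u_if_i(x)^2=\mu\ \ (i\in I),\qquad f_i(x)=\mu u_i\ \ (i\in L).
$$

Its Newton equation at $(x,u(x,\mu))$ is the SLE

$$
\begin{pmatrix}\nabla^2_{xx}\mathcal L(x,u)&A&B\\ 2ZA^{\mathrm T}&G&0\\ B^{\mathrm T}&0&-\mu E\end{pmatrix}
\begin{pmatrix}d\\ \Delta u_I\\ \Delta u_L\end{pmatrix}
=\begin{pmatrix}-\nabla_x\mathcal L(x,u)-\mu^2a\\0\\0\end{pmatrix}, \tag{2.3}
$$

where $A=(g_i(x),i\in I)$, $B=(g_i(x),i\in L)$, $Z=\mathrm{diag}(u_I)$ and $G=\mathrm{diag}(f_I(x))$. Elimination of $\Delta u$ reduces (2.3) to $\nabla^2\Psi_a\,d=-\nabla\Psi_a$.

The following descent procedure serves as a safeguard.

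**Procedure D$(x,\mu,a)$.** While $\|\nabla\Psi_a(x,\mu)\|>\mu^{30}$, solve $Wd=-\nabla\Psi_a(x,\mu)$ and replace $x$ by $x+td$. Here $t$ is the first number in $\{1,\frac12,\frac14,\dots\}$ such that

$$
t\|d\|\le \frac1{|\ln\mu|},\qquad x+td\in\bar X_o,\qquad \Psi_a(x+td,\mu)\le\Psi_a(x,\mu)+\frac t4\nabla\Psi_a(x,\mu)^{\mathrm T}d .
$$

Return the final $x$.

The symmetric matrix $W$ may be $E$ or a modified Hessian. We require only that, during each call, its eigenvalues stay in a compact subset of $(0,\infty)$.

**Algorithm 2.1.**

*Parameters:* $\mu_0\in(0,e^{-2}]$; a countable dense subset $\mathcal D$ of the unit ball of $R^n$; a list in which every pair $(q,a)\in\{1,2,\dots\}\times\mathcal D$ occurs infinitely often.

*Data:* $x^{-1}\in\bar X_o$. Set $k=0$.

**Step 1.** *Restart.* Take the next pair $(q,a)$ from the list. Set

$$
\nu=k,\qquad N=45q,\qquad \bar\delta=\frac1{5N},\qquad \delta_k=\min\{\mu_k^{46},\bar\delta\}.
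$$

Let $x^k$ be the point returned by D$(x^{k-1},\mu_k,a)$.

**Step 2.** *Newton correction.* Compute $d^k$ from (2.3) at $(x^k,\mu_k)$, taking $d^k=0$ if the matrix is singular. Store $z^k=x^k+d^k$.

**Step 3.** *Extrapolation.* Set $\mu_+=\mu_k^{1+\delta_k}$ and $j=\max\{\nu,k-N+1\}$. With $s_i=\mu_i^{1/q}$ and $s_+=\mu_+^{1/q}$, compute

$$
y=\sum_{i=j}^k\ell_iz^i,\qquad \ell_i=\prod_{j\le i'\le k,\ i'\ne i}\frac{s_+-s_{i'}}{s_i-s_{i'}} .
$$

**Step 4.** *Test.* Accept $y$ if

$$
y\in\bar X_o,\qquad \mu_+^2b(y)\le1,\qquad \|\nabla\Psi_a(y,\mu_+)\|\le\mu_+^{30},\qquad \|y-x^k\|\le\frac1{|\ln\mu_k|}, \tag{2.4}
$$

and if, in the case where $k>\nu$ and $\delta_{k-1}=\bar\delta$, also

$$
\|y-x^k\|\le\|x^k-x^{k-1}\|^{1+\bar\delta/2}. \tag{2.5}
$$

**Step 5.** *Update.* If $y$ is accepted, set $x^{k+1}=y$, $\mu_{k+1}=\mu_+$, $\delta_{k+1}=\min\{2\delta_k,\bar\delta\}$ and $k:=k+1$, and go to Step 2. Otherwise set $\mu_{k+1}=\mu_k/2$ and $k:=k+1$, and go to Step 1.

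**Remark 2.1.** The integer $q$ is a guess for the denominator in the fractional power expansion of a path of stationary points. The vector $a$ is meant to keep that path away from singularities. Nothing is evaluated at $z^k$. Hence an iteration without a restart evaluates the data at one point and solves one SLE. The objective is evaluated only in $\bar X_o$.

Our basic assumption is the following.

**(A1)** The iterates, including those of Procedure D, lie in a bounded set.

It holds automatically when $\bar X_o$ is bounded.

**Lemma 2.1.** *Under* (A1), *every call of Procedure D terminates, so Algorithm* 2.1 *is well defined.*

*Proof.* During a call, $\Psi_a(\cdot,\mu)$ decreases. By (A1), $b$ is therefore bounded along the iterates of the call, and they lie in a compact subset of $\bar X_o$. The gradient $\nabla\Psi_a$ is bounded and Lipschitz continuous near this set. Hence the directions are bounded and the step sizes are bounded away from zero. Each step then reduces $\Psi_a$ by at least a fixed multiple of $\|\nabla\Psi_a\|^2>\mu^{60}$. This can happen only finitely often. □

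The next lemma shows that Step 3 is stable both for very short and for very long steps.

**Lemma 2.2.** *In Step* 3 *one has $\sum_i\ell_i=1$, $|\ell_i|\le3^{N^2}$ and $\mu_j^{5/4}\le\mu_+$.*

*Proof.* The $\ell_i$ are Lagrange interpolation weights, so their sum is one. The last claim follows from $(1+\bar\delta)^N\le e^{1/5}<5/4$.

In this proof write $s_{k+1}=s_+$, and let $h_i=\ln(s_i/s_{i+1})=\delta_i|\ln\mu_i|/q$ for $j\le i\le k$. Then $h_{i+1}\le2(1+\bar\delta)h_i\le3h_i$. Since $1-e^{-t}$ is concave and vanishes at zero,

$$
\frac{s_i-s_+}{s_i-s_{i+1}}=\frac{1-e^{-(h_i+\dots+h_k)}}{1-e^{-h_i}}\le\frac{h_i+\dots+h_k}{h_i}\le3^N .
$$

The factor $|s_+-s_{i'}|/|s_i-s_{i'}|$ is at most the left side taken at the index $\min\{i,i'\}$. Each $\ell_i$ has fewer than $N$ such factors. □

## 3. Global convergence

Following [1], a feasible point $\bar x$ is an *approximate KKT (AKKT) point* if there are $x^k\to\bar x$ and $u^k$ with $u_I^k\ge0$ such that $\Phi(x^k,u^k)\to0$. Every local minimizer has this property, whether or not it has a multiplier [1].

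We say that the *MF condition* holds at $\bar x\in\bar X$ if

$$
\sum_{i\in I(\bar x)\cup L}u_ig_i(\bar x)=0,\quad u_{I(\bar x)}\ge0\qquad\Longrightarrow\qquad u_{I(\bar x)\cup L}=0 .
$$

At a feasible point this is the MFCQ. It is weaker than the linear independence condition of [17, (A2)(ii)].

A pair $(x,\mu)\in\bar X_o\times(0,e^{-2}]$ is called *central* for $a$, where $\|a\|\le1$, if $\|\nabla\Psi_a(x,\mu)\|\le2\mu^{30}$. Every pair $(x^k,\mu_k)$ is central for the vector $a_k$ in use when $x^k$ is generated. By (2.1) and (2.2), a central pair and $u=u(x,\mu)$ satisfy

$$
\|\nabla_x\mathcal L(x,u)\|\le2\mu^2,\qquad 0<\min\{-f_i(x),u_i\}\le\mu^{1/3}\ \ (i\in I),\qquad f_L(x)=\mu u_L . \tag{3.1}
$$

We write $u^k=u(x^k,\mu_k)$.

**Lemma 3.1.** *Under* (A1), *$\mu_k\to0$ and the sequence $\{\mu_k^2b(x^k)\}$ is bounded.*

*Proof.* The sequence $\{\mu_k\}$ decreases. Either it is halved infinitely often, or eventually $\mu_{k+1}=\mu_k^{1+\bar\delta}$ with a fixed $\bar\delta$. Hence $\mu_k\to0$.

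By (A1), it remains to bound $\psi_k=\Psi_{a_k}(x^k,\mu_k)$ from above. If $x^k$ is an accepted trial point, (2.4) gives $\psi_k\le C_1$ with a constant $C_1$. If $x^k$, $k\ge1$, comes from a restart, then $\mu_{k-1}=2\mu_k$. As $b\ge0$,

$$
\psi_k\le\Psi_{a_k}(x^{k-1},\mu_k)\le\psi_{k-1}+C_2\mu_k
$$

with a constant $C_2$. Thus $\psi_k+C_2\mu_k\le\psi_{k-1}+C_2\mu_{k-1}$ at restarts, and the bound follows by induction. □

**Lemma 3.2.** *Let the MF condition hold at $\bar x\in\bar X$. Then there is $C$ such that every central pair with $x$ near $\bar x$ satisfies $\|u(x,\mu)\|\le C$ and $\|\Phi(x,u(x,\mu))\|\le C\mu^{1/3}$.*

*Proof.* For $i\in I\setminus I(\bar x)$, the numbers $u_i=\mu/f_i(x)^2$ are bounded near $\bar x$. Let $J=I(\bar x)\cup L$. By compactness and continuity, there is $c>0$ such that $\|\sum_{i\in J}u_ig_i(x)\|\ge c\|u_J\|$ whenever $x$ is near $\bar x$ and $u_{I(\bar x)}\ge0$. Both claims now follow from (3.1). □

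**Theorem 3.1.** *Let* (A1) *hold and let $\bar x$ be an accumulation point of $\{x^k\}$.*

*(i) If $f_L(\bar x)=0$, then $\bar x$ is an AKKT point of* (P). *Otherwise it is an AKKT point of $\min\{p(x):x\in\bar X\}$.*

*(ii) If the MF condition holds at $\bar x$, then $\bar x$ is a KKT point of* (P).

*Proof.* We argue along a subsequence converging to $\bar x\in\bar X$. If $f_L(\bar x)=0$, then $\Phi(x^k,u^k)\to0$ by (3.1). In any case, (2.1) and (3.1) give

$$
\nabla p(x^k)+\sum_{i\in I}\mu_ku_i^kg_i(x^k)\to0,\qquad \min\{-f_i(x^k),\mu_ku_i^k\}\to0\quad(i\in I).
$$

This proves (i). Under the MF condition, Lemma 3.2 shows that $u^k$ has an accumulation point $\bar u$ with $\Phi(\bar x,\bar u)=0$. □

**Remark 3.1.** An AKKT point is also a KKT point under the cone-continuity property of [2]. This covers, for example, affine constraints and the constant rank condition.

## 4. Strong and superlinear convergence

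In this section we need (A1) and **either one** of the following assumptions.

**(A2)** The functions $f_0$ and $f_i$, $i\in I\cup L$, are subanalytic. For example, they are real analytic or semialgebraic.

**(A3)** The sequence $\{x^k\}$ has a feasible accumulation point $x^*$ at which the MFCQ holds. For some integer $\kappa\ge1$ and some $c>0$, the data are of class $C^{160\kappa}$ near $x^*$, and

$$
f_0(x)\ge f_0(x^*)+c\|x-x^*\|^\kappa\qquad\text{for all feasible $x$ near $x^*$.}
$$

For sufficiently smooth data, the hypotheses of [17] imply (A3) with $\kappa=2$.

We call a set or a map *definable* if it is globally subanalytic. Semialgebraic maps are definable, and so are restrictions of continuous subanalytic functions to balls. We use the following standard facts, for which we refer to [9] and its references.

- **(F1)** Sets described by first order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
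- **(F2)** A definable subset of $R$ is a finite union of points and intervals. A discrete definable set is finite. A definable set with empty interior is nowhere dense and has measure zero. The domain of a definable map is, up to a null set, an open set on which the map is $C^1$.
- **(F3)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals of monotonicity. A definable subset of $(0,\varepsilon)\times R^n$ with finite fibers is, over some interval $(0,\varepsilon')$, a finite union of graphs of definable maps.
- **(F4)** A bounded definable function of $t>0$ is, for small $t$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.

Let $\sigma(\cdot)$ denote the smallest singular value of a matrix.

**Lemma 4.1.** *Let $U\subset R^n$ be open, bounded and definable. Let $\Gamma:U\times(0,1)\to R^n$ be definable and $C^1$. Let $K$ be the set of all limits of sequences $\Gamma(x_j,\mu_j)$ with $\mu_j\to0$ and $\sigma(D_x\Gamma(x_j,\mu_j))\to0$. Then $K$ is nowhere dense.*

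*Proof.* The set $K$ is definable. By (F2), it suffices to derive a contradiction from the assumption that $K$ contains an open cube $Q$. For $\varepsilon>0$ put

$$
Y_{\mu,\varepsilon}=Q\cap\{\Gamma(x,\mu):x\in U,\ \sigma(D_x\Gamma(x,\mu))<\varepsilon\}.
$$

*Step A.* We show that $\mathrm{vol}\,Y_{\mu,\varepsilon}\le C\varepsilon$, with $C$ independent of $\mu$ and $\varepsilon$. By (F1) there is a definable map $\zeta(a,\mu,\varepsilon)\in U$, defined for $a\in Y_{\mu,\varepsilon}$, such that $\Gamma(\zeta,\mu)=a$ and $\sigma(D_x\Gamma(\zeta,\mu))<\varepsilon$. Fix $\mu$ and $\varepsilon$. For almost all $a\in Y_{\mu,\varepsilon}$ we may differentiate and obtain $D_x\Gamma\,D_a\zeta=E$. Hence $\|D_a\zeta\|>1/\varepsilon$.

On the other hand, $\zeta$ is bounded. By (F3), the integral of $|\partial\zeta_i/\partial a_j|$ over the part of $Y_{\mu,\varepsilon}$ on any line parallel to the $j$-th axis is uniformly bounded. Fubini's theorem gives $\int_{Y_{\mu,\varepsilon}}\|D_a\zeta\|\,da\le C$, and the claim follows.

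*Step B.* Fix $\varepsilon$. We show that almost every $a\in Q$ lies in $Y_{\mu,\varepsilon}$ for all small $\mu$. By (F2), a point without this property belongs to one of the definable sets

$$
S_j=\{a\in Q: a\notin Y_{\mu,\varepsilon}\text{ for all }\mu<1/j\},\qquad j=1,2,\dots
$$

Since $Q\subset K$, every open ball in $Q$ meets $Y_{\mu,\varepsilon}$ for arbitrarily small $\mu$. Thus each $S_j$ has empty interior and is a null set.

Fatou's lemma now gives $\mathrm{vol}\,Q\le C\varepsilon$ for every $\varepsilon>0$, which is absurd. □

We shall use an elementary estimate several times. Let $x$ range over a bounded subset of $\bar X_o$, with $\mu^2b(x)\le C$. Then $-f_i(x)\ge\mu^2/C$ for $i\in I$. For small $\mu$ and $\|x'-x\|\le\mu^3$, it follows that $-f_i(x')\ge-f_i(x)/2$. Differentiating $1/f_i$, we obtain

$$
x'\in\bar X_o,\qquad b(x')\le2b(x),\qquad \nabla^2\Psi_a(x',\mu)=O(\mu^{-4}),\qquad \nabla^3\Psi_a(x',\mu)=O(\mu^{-6}). \tag{4.1}
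$$

**Definition 4.1.** A *track* for $a$ is a curve $\xi(\mu)\in\bar X_o$, defined for small $\mu>0$, with the following properties as $\mu\to0$.

- **(T1)** The curve is a convergent power series in $\mu^{1/q_\xi}$ for some integer $q_\xi\ge1$, and $\xi(\mu)=\xi(0)+\mu^\alpha v+o(\mu^\alpha)$ with $v\ne0$ and $0<\alpha\le3$.
- **(T2)** $\mu^2b(\xi(\mu))\to0$.
- **(T3)** $\nabla\Psi_a(\xi(\mu),\mu)=O(\mu^{48})$ and $\nabla^2\Psi_a(\xi(\mu),\mu)^{-1}=O(\mu^{-3})$.

**Lemma 4.2.** *Let* (A2) *hold and let $R,C>0$. There are $a\in\mathcal D$, $C_0>0$ and finitely many tracks for $a$, along which $\nabla\Psi_a$ vanishes, with the following property. If $\mu$ is small, $(x,\mu)$ is central for $a$, $\|x\|\le R$ and $\mu^2b(x)\le C$, then $\|x-\xi(\mu)\|\le C_0\mu^{27}$ for one of these tracks.*

*Proof.* Apply Lemma 4.1 to

$$
U=\{x\in\bar X_o:\|x\|<R+1\},\qquad \Gamma=-\mu^{-3}\nabla(p+\mu f_0+\mu^2b),
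$$

and choose $a\in\mathcal D\setminus(K\cup\{0\})$. We have $\Gamma=a-\mu^{-3}\nabla\Psi_a$ and $D_x\Gamma=-\mu^{-3}\nabla^2\Psi_a$. Since $a\notin K$, there is $\varepsilon>0$ such that

$$
x\in U,\quad \mu<\varepsilon,\quad \|\nabla\Psi_a(x,\mu)\|\le\varepsilon\mu^3\qquad\Longrightarrow\qquad\sigma(\nabla^2\Psi_a(x,\mu))\ge\varepsilon\mu^3 . \tag{4.2}
$$

In particular, the zeros of $\nabla\Psi_a(\cdot,\mu)$ in $U$ are isolated. By (F2)–(F4), for small $\mu$ they form finitely many curves $\xi$, each a convergent power series in some $\mu^{1/q_\xi}$. Property (T3) follows from (4.2).

Multiplying $\nabla\Psi_a(\xi(\mu),\mu)=0$ by $\xi'(\mu)$ gives

$$
\mu^2\frac{d}{d\mu}b(\xi(\mu))=-\big(\nabla p+\mu g_0+\mu^3a\big)^{\mathrm T}\xi'(\mu)=O(\mu^{1/q_\xi-1}).
$$

Integration yields $b(\xi(\mu))=O(\mu^{1/q_\xi-2})$, which proves (T2).

To complete (T1), suppose that $\xi(\mu)-\xi(0)=o(\mu^3)$. By (T2), $-f_i(\xi(\mu))\ge\mu^2$ for $i\in I$ and small $\mu$. So no inequality is active at $\xi(0)$, and $b$ is smooth near $\xi(0)$. Consequently $\nabla\Psi_a(\xi(0),\mu)=o(\mu^3)$. This is impossible, because the left side is a cubic polynomial in $\mu$ with leading coefficient $a\ne0$. Hence the curves are tracks.

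Finally, let $(x,\mu)$ be as in the statement. By (4.2), the inverse Hessian at $x$ has norm $\beta=O(\mu^{-3})$, and the Newton step has length $\eta=O(\mu^{27})$. By (4.1), the Hessian has a Lipschitz constant $\Lambda=O(\mu^{-6})$ on the ball of radius $\mu^3$ about $x$. For small $\mu$, this ball lies in $U$, its radius exceeds $2\eta$, and $\beta\Lambda\eta\le\frac12$. Under these conditions the Newton–Kantorovich theorem [19] provides a zero of $\nabla\Psi_a(\cdot,\mu)$ within distance $2\eta$ of $x$. □

The exponents in Lemma 4.2 do not depend on the problem. This allows us to treat (A3) by a Taylor expansion of fixed degree. Under (A3), let $\tilde f_i$ be the Taylor polynomial of $f_i$ at $x^*$ of degree $160\kappa-1$. Let $(\tilde{\mathrm P})$ be the problem with these data, and mark the associated objects by a tilde. Then

$$
\nabla^j(f_i-\tilde f_i)(x)=O(\|x-x^*\|^{160\kappa-2}),\qquad j=0,1,2. \tag{4.3}
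$$

**Lemma 4.3.** *Under* (A3), *there are a closed ball $V$ about $x^*$ and constants $c',C>0$ such that*

$$
\max\big\{f_0(x)-f_0(x^*),\ \max_{i\in I}f_i(x),\ \|f_L(x)\|\big\}\ge c'\|x-x^*\|^\kappa,\qquad x\in V, \tag{4.4}
$$

*and such that every central pair of* (P) *or of $(\tilde{\mathrm P})$ with $x\in V$ satisfies*

$$
\|x-x^*\|\le C\mu^{1/(3\kappa)}. \tag{4.5}
$$

*Proof.* Under the MFCQ, the distance to the feasible set is locally at most a constant times the constraint violation [21]. Suppose that $t=\|x-x^*\|>0$ is small and that the left side of (4.4) is at most $\varepsilon t^\kappa$. Then a feasible point $x'$ lies within $O(\varepsilon t^\kappa)$ of $x$. For small $\varepsilon$ this gives $c(t/2)^\kappa\le f_0(x')-f_0(x^*)=O(\varepsilon t^\kappa)$, which is false. So (4.4) holds. By (4.3), it also holds for $(\tilde{\mathrm P})$ with a smaller constant.

By Lemma 3.2, the multiplier estimates of central pairs near $x^*$ are bounded by some $M$ for both problems. Put

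$$
\omega(t)=\min\{\|\tilde\Phi(x,u)\|:\ \|x-x^*\|=t,\ \|u\|\le M\}.
$$

We claim that $\omega(t)\ge c''t^\kappa$ for some $c''>0$ and all small $t$. Otherwise $\omega(t)=o(t^\kappa)$ by (F4). Choose definable minimizers $(x(t),u(t))$. Their fractional power expansions give $x'(t)=O(1)$ and $u'(t)=o(1/t)$.

For each $i\in I\cup L$, either $\tilde f_i(x(t))=o(t^\kappa)$ or $u_i(t)=o(t^\kappa)$. In the second case $u_i'(t)=o(t^{\kappa-1})$. In both cases $u_i\tilde f_i=o(t^\kappa)$ and $u_i'\tilde f_i=o(t^{\kappa-1})$. Therefore $\tilde{\mathcal L}(x(t),u(t))\to f_0(x^*)$ and

$$
\frac d{dt}\tilde{\mathcal L}(x(t),u(t))=\nabla_x\tilde{\mathcal L}^{\mathrm T}x'+\sum_iu_i'\tilde f_i=o(t^{\kappa-1}).
$$

It follows that $\tilde f_0(x(t))-f_0(x^*)=o(t^\kappa)$. The other entries of the maximum in (4.4), taken for $(\tilde{\mathrm P})$, are at most $\omega(t)$. This contradicts (4.4) for $(\tilde{\mathrm P})$, and proves the claim.

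Thus $\|x-x^*\|^\kappa=O(\|\tilde\Phi(x,u)\|)$ for $x$ near $x^*$ and $\|u\|\le M$. By (4.3), the same holds with $\Phi$. Lemma 3.2 now gives (4.5). □

**Lemma 4.4.** *Let* (A1) *hold together with* (A2) *or* (A3). *There are $a\in\mathcal D$, $C_0>0$ and finitely many tracks for $a$ such that, for every large $k$ with $a_k=a$, one of these tracks satisfies $\|x^k-\xi(\mu_k)\|\le C_0\mu_k^{27}$.*

*Proof.* Under (A2) this follows from Lemmas 3.1 and 4.2. Assume (A3).

*Step A.* We show that $x^k\to x^*$. Let $V$ have radius $2\varrho$, small enough for Lemmas 3.2 and 4.3 to apply. By (4.4), there is $c_1>0$ such that every point of $\bar X_o$ in the shell $\varrho\le\|x-x^*\|\le2\varrho$ satisfies $f_0(x)\ge f_0(x^*)+2c_1$ or $p(x)\ge c_1$. Hence, at all these points, for small $\mu$ and $\|a\|\le1$,

$$
\Psi_a(x,\mu)/\mu\ge f_0(x^*)+c_1 . \tag{4.6}
$$

Let $k$ be large and $x^k\in V$. Then $\|x^k-x^*\|=o(1)$ by (4.5). If the trial point is accepted, the last inequality of (2.4) gives $x^{k+1}\in V$.

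Otherwise $\mu_{k+1}=\mu_k/2$. By Lemma 3.2,

$$
p(x^k)/\mu_k=\tfrac12\mu_k\|u_L^k\|^2=o(1),\qquad \mu_kb(x^k)=\sum_{i\in I}(\mu_ku_i^k)^{1/2}=o(1).
$$

So Procedure D starts with $\Psi_{a_{k+1}}(x^k,\mu_{k+1})/\mu_{k+1}=f_0(x^*)+o(1)$. By (4.6), none of its iterates lies in the shell. Its steps are shorter than $\varrho$, so again $x^{k+1}\in V$. Induction and (4.5) give $x^k\to x^*$.

*Step B.* Consider pairs $(x,\mu)$ which satisfy (4.5), with $\mu$ small. Suppose that, for one of the two problems, $x$ satisfies the inequalities strictly and $\mu^2$ times the barrier is bounded. By (4.3), the two sets of data differ at $x$ by $O(\mu^{52})$, as do their first and second derivatives. Hence $-f_i(x)$ and $-\tilde f_i(x)$, $i\in I$, are both at least a positive multiple of $\mu^2$, and their ratio tends to one. Direct differentiation gives

$$
\nabla\Psi_a-\nabla\tilde\Psi_a=O(\mu^{52+2-6})=O(\mu^{48}),\qquad \nabla^2\Psi_a-\nabla^2\tilde\Psi_a=O(\mu^{52+2-8})=O(\mu^{46}). \tag{4.7}
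$$

By Step A and Lemmas 3.1 and 4.3, this applies to $(x^k,\mu_k)$. For large $k$, these pairs are therefore central for $(\tilde{\mathrm P})$, with $\mu_k^2\tilde b(x^k)$ bounded. Lemma 4.2, applied to $(\tilde{\mathrm P})$, yields $a$, $C_0$ and finitely many tracks of $(\tilde{\mathrm P})$ with the required distance estimate.

Since $x^k\to x^*$, we may discard the tracks with $\xi(0)\ne x^*$. The remaining ones satisfy (4.5), so the comparison above applies along them. It transfers (T2) and (T3) to (P). Hence they are tracks of (P). □

We now show that the algorithm never leaves a track once it restarts near it with a suitable $q$.

**Lemma 4.5.** *Let $\xi$ be a track for $a$, let $q$ be a multiple of $q_\xi$, and let $C_0>0$. There is $\hat\mu>0$ with the following property. If a restart at the index $\nu$ uses $(q,a)$, and if $\mu_\nu\le\hat\mu$ and $\|x^\nu-\xi(\mu_\nu)\|\le C_0\mu_\nu^{27}$, then all subsequent trial points are accepted.*

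*Proof.* The constants below may depend on $\xi$, $q$ and $C_0$, but not on $\nu$ or $k$. We decrease $\hat\mu$ finitely many times. Assume inductively that no restart has occurred at the indices $\nu+1,\dots,k$, and that

$$
\|x^i-\xi(\mu_i)\|\le C_0\mu_i^{27},\qquad \nu\le i\le k. \tag{4.8}
$$

*Step A: the Newton corrections.* Write $\xi_i=\xi(\mu_i)$ and $F=\nabla\Psi_a(\cdot,\mu_i)$. By (T2) and (4.1), $F'(x^i)-F'(\xi_i)=O(\mu_i^{21})$. So (T3) gives $F'(x^i)^{-1}=O(\mu_i^{-3})$. From

$$
z^i-\xi_i=F'(x^i)^{-1}\Big(\big[F(\xi_i)-F(x^i)-F'(x^i)(\xi_i-x^i)\big]-F(\xi_i)\Big)
$$

we obtain

$$
\|z^i-\xi_i\|=O\big(\mu_i^{-3}(\mu_i^{-6}\mu_i^{54}+\mu_i^{48})\big)=O(\mu_i^{45}). \tag{4.9}
$$

*Step B: the extrapolation.* Since $q_\xi$ divides $q$, the curve $s\mapsto\xi(s^q)$ is analytic at $s=0$. We claim that

$$
\Big\|\sum_{i=j}^k\ell_i\xi_i-\xi(\mu_+)\Big\|=O(\mu_j^{45}). \tag{4.10}
$$

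If Step 3 uses $N$ nodes, the remainder formula of polynomial interpolation bounds the left side by $O(s_j^N)=O(\mu_j^{45})$.

If it uses fewer nodes, then $j=\nu$ and $\delta_i\le2^N\mu_\nu^{46}$ for $\nu\le i\le k$. By Lemma 2.2, $|\ln\mu_i|\le\frac54|\ln\mu_\nu|$, so that

$$
\ln(\mu_\nu/\mu_+)=\sum_{i=\nu}^k\delta_i|\ln\mu_i|=O(\mu_\nu^{45}).
$$

Hence $|s_i-s_+|$ and $\|\xi_i-\xi(\mu_+)\|$ are $O(\mu_\nu^{45})$. The weights are bounded and sum to one, so (4.10) holds in this case too.

Combining (4.9), (4.10) and Lemma 2.2, we get

$$
\|y-\xi(\mu_+)\|=O(\mu_j^{45})=O(\mu_+^{36}). \tag{4.11}
$$

*Step C: the tests.* By (4.11), (4.1) and (T2), $y\in\bar X_o$ and $\mu_+^2b(y)\le1$. By (4.1) and (T3), $\nabla\Psi_a(y,\mu_+)=O(\mu_+^{32})$. By (T1), (4.8) and (4.11), $\|y-x^k\|=O(\mu_k^\alpha)$. Thus (2.4) holds when $\hat\mu$ is small.

Suppose that $k>\nu$ and $\delta_{k-1}=\bar\delta$. Then $\mu_k=\mu_{k-1}^{1+\bar\delta}$. Since $\alpha\le3$, (T1) and (4.8) give

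$$
\|x^k-x^{k-1}\|\ge\tfrac12\|v\|\mu_{k-1}^\alpha,\qquad \|y-x^k\|=O\big(\mu_{k-1}^{\alpha(1+\bar\delta)}\big).
$$

So (2.5) holds when $\hat\mu$ is small. The point $y$ is therefore accepted, and (4.11) extends (4.8) to the index $k+1$. □

**Theorem 4.1.** *Let* (A1) *hold together with* (A2) *or* (A3). *Then Algorithm* 2.1 *restarts only finitely often. Consequently, every sufficiently late iteration solves one SLE and evaluates the data, with their first and second derivatives, at one point.*

*Proof.* Take $a$, $C_0$ and the tracks from Lemma 4.4, and let $q$ be a common multiple of their numbers $q_\xi$. If there were infinitely many restarts, then $(q,a)$ would be used at arbitrarily large indices $\nu$. Since $\mu_\nu\to0$ and there are finitely many tracks, one of these restarts would satisfy the hypotheses of Lemma 4.5. It would then be the last restart, a contradiction. □

We arrive at the main result.

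**Theorem 4.2.** *Let* (A1) *hold together with* (A2) *or* (A3). *Then the whole sequence $\{x^k\}\subset\bar X_o$ converges to a point $x^*$ with the properties stated in Theorem* 3.1. *There is $\tau>1$, depending on the problem and the run, such that*

$$
\|x^{k+1}-x^*\|\le8\|x^k-x^*\|^{\tau}\qquad\text{for all large }k.
$$

*As $\varepsilon\to0$, the accuracy $\|x^k-x^*\|\le\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations and SLEs in total. If $x^*$ is feasible, the same is true of $\|\Phi(x^k,u^k)\|\le\varepsilon$.*

*Proof.* By Theorem 4.1, $q$ is eventually constant and $\delta_k=\bar\delta$ for large $k$. Put $\tau=1+\bar\delta/2$ and $\Delta_k=\|x^{k+1}-x^k\|$. For large $k$, (2.4) and (2.5) give $\Delta_k\le\frac12$ and $\Delta_{k+1}\le\Delta_k^\tau$.

Hence $\{x^k\}$ converges to some $x^*$, and $\sum_{i>k}\Delta_i\le\Delta_k/2$ for large $k$. It follows that $\Delta_k/2\le\|x^k-x^*\|\le2\Delta_k$, and so

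$$
\|x^{k+1}-x^*\|\le2\Delta_k^\tau\le8\|x^k-x^*\|^\tau .
$$

Moreover, $\|x^k-x^*\|$ and $\mu_k$ are $O(\exp(-c\tau^k))$ for some $c>0$. If $x^*$ is feasible, (3.1) gives $\|\Phi(x^k,u^k)\|=O(\mu_k^{1/3}+\|x^k-x^*\|)$. The restarts have a finite total cost which does not depend on $\varepsilon$, and the last two claims follow. □

**Example 4.1.** In $R^4$, minimize $x_1+x_3^4$ subject to $0\le x_2\le x_1^3$ and $\|x\|^2\le1$. The solutions form the segment $\{(0,0,0,t):|t|\le1\}$. None of them is isolated or has a Lagrange multiplier, and the growth in $x_3$ is quartic. Nevertheless (A1) and (A2) hold.

Every AKKT point is a solution. Indeed, if $x_1>0$, the second component of $\nabla_x\mathcal L\to0$, together with complementarity, forces the multiplier of $x_2\le x_1^3$ to tend to zero. The first component then cannot tend to zero. The third component forces $x_3=0$. Thus Algorithm 2.1 converges Q-superlinearly to a solution from every starting point in $\bar X_o$.

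## 5. Dependence of the order on the problem

The order in Theorem 4.2 may be close to one. We show that this cannot be avoided, even with two variables, bound constraints and a unique KKT point. The proof refines the classical adversary argument for root finding [6]. The minimizer is hidden at the bottom of a flat valley, and the method needs many evaluations to reach the bottom at each new scale.

Let $Q=[-1,1]^2$. A *method of degree $r$* is a deterministic rule which generates points $w^0,w^1,\ldots\in Q$, each as a function of the derivatives of orders $0,\dots,r$ of the objective at the preceding points.

**Theorem 5.1.** *For every integer $r\ge1$ and every $\tau>1$, there are an even integer $\kappa$ and a constant $C$ with the following property. For each method of degree $r$, there is a function $f$, analytic on $(-2,2)^2$, such that:*

*(i) the problem $\min\{f(w):w\in Q\}$ has exactly one KKT point $w^*$, which is interior to $Q$, and $f(w)-f(w^*)\ge c\|w-w^*\|^\kappa$ on $Q$ for some $c>0$;*

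*(ii) the points generated for $f$ satisfy $\|w^k-w^*\|\ge\exp(-C\tau^k)$ for all $k$.*

*Proof.* The notation of this proof is independent of the preceding sections. Write $w=(x,y)$ and $\rho=r+1$. Choose an integer $T$ so large that $B=9T\rho+2$ satisfies $B^{1/T}\le\tau$, and set

$$
\kappa=12T\rho B^T,\qquad \varepsilon_0=\frac1{288T^2},\qquad \varepsilon_{j+1}=\varepsilon_j^B .
$$

We work in the Banach algebra of real power series with the norm $\|\sum c_{ij}x^iy^j\|_*=\sum|c_{ij}|2^{i+j}$. This norm bounds a function and its first partial derivatives on the closed complex unit bidisc. For $w'=(x',y')\in Q$, the polynomials

$$
P_{w'}=(x-x')/3,\qquad D_{w'}=\big((x-x')^2+(y-y')^2\big)/18
$$

have norm at most one.

We answer the requests of the method with functions of the form

$$
f=\varphi(x,y)^2\big(1+h(x,y)\big)+\psi(x)^\kappa, \tag{5.1}
$$

starting from $\varphi=y$, $\psi=x$ and $h=0$. The requests are divided into phases $j=0,1,\dots$ of $T$ points each. In phase $j$ we change $\varphi$, $\psi$ and $h$ by polynomials of total norm at most $T\varepsilon_j$ each, without changing any earlier answer. Thus we always have

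$$
\|\varphi-y\|_*,\ \|\psi-x\|_*,\ \|h\|_*\le1/100 . \tag{5.2}
$$

Let $z_j$ be the unique zero of $\psi$ in $[-1,1]$ at the start of phase $j$. We shall arrange that

$$
|z_{j+1}-z_j|\le\varepsilon_j/2,\qquad |x'-z_{j+1}|\ge4\varepsilon_{j+1}\quad\text{for every point $w'$ of phase }j. \tag{5.3}
$$

Consider phase $j$, and write $\varepsilon=\varepsilon_j$ and $z=z_j$. Points of earlier phases are called *old*. By (5.3), a point of phase $j'<j$ satisfies $|x'-z|\ge3\varepsilon_{j'+1}$. If $|x-z|\le2\varepsilon$, both $|P_{w'}|$ and $D_{w'}$ are therefore at least $\varepsilon_{j'+1}^3$. Since $\prod_{j'<j}\varepsilon_{j'+1}\ge\varepsilon^2$,

$$
\prod_{w'\text{ old}}|P_{w'}|\ge\varepsilon^{6T},\qquad \prod_{w'\text{ old}}D_{w'}\ge\varepsilon^{6T}\qquad\text{for }|x-z|\le2\varepsilon . \tag{5.4}
$$

*Step A: keeping the method off the valley.* Call the $i$-th point of the phase, $1\le i\le T$, *near* if $|x-z|\le(2-i/T)\varepsilon$, and *far* otherwise. Put $\theta_i=\varepsilon^{B^i}$ for $0\le i\le T$. Before answering at a near $i$-th point $w$, we ensure that $|\varphi(w)|\ge\theta_i$.

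Suppose this inequality fails. The function $\varphi$ is 2-Lipschitz on $Q$, and $|\varphi|\ge\theta_{i-1}\ge2\theta_i$ at the earlier near points. So $w$ is at distance at least $\theta_{i-1}/4$ from them. It is also at distance at least $\varepsilon/T$ from the earlier far points. Hence $D_{w'}(w)\ge\theta_{i-1}^3$ for all earlier points of this phase.

Add $\varepsilon\prod_{w'}D_{w'}^\rho$ to $\varphi$, where the product runs over all preceding points. This preserves all earlier answers. By (5.4), the added term is at least $\theta_{i-1}^{9T\rho+1}\ge2\theta_i$ at $w$. So now $|\varphi(w)|\ge\theta_i$.

*Step B: moving the minimizer.* At the end of the phase, let $\Pi(x)=\prod P_{w'}^\rho$, where the product runs over the old and the far points. Far points satisfy $|x'-z|>\varepsilon$. By (5.4),

$$
|\Pi(x)|\ge\varepsilon^{9T\rho}=\varepsilon^{B-2}\qquad\text{for }|x-z|\le\varepsilon/2 .
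$$

Since $8T\varepsilon<1$, there is a number $z_{j+1}$ with $|z_{j+1}-z|\le\varepsilon^{B-1}/2$ which satisfies (5.3). Define

$$
\psi_+=\psi+\gamma\Pi,\qquad \gamma=-\psi(z_{j+1})/\Pi(z_{j+1}).
$$

Then $\psi_+(z_{j+1})=0$ and $|\gamma|\le\varepsilon$.

*Step C: hiding the move at the near points.* We have $\psi^\kappa-\psi_+^\kappa=\Pi S$, where

$$
S=-\gamma\sum_{i=0}^{\kappa-1}\psi^i\psi_+^{\kappa-1-i}.
$$

On the complex disc $|x-z|\le3\varepsilon$, both $|\psi|$ and $|\psi_+|$ are at most $7\varepsilon$. Hence $|S|\le(14\varepsilon)^\kappa\le\varepsilon^{\kappa/2}$ there.

Let $H(x)$ be the Hermite interpolant of $S$ at the abscissae of the near points, each counted $\rho$ times. If there are no near points, let $H=0$. By Cauchy's formula on the circle $|x-z|=3\varepsilon$, the divided differences of order $i$ are at most $3\varepsilon^{\kappa/2-i}$ in modulus. The Newton form of $H$ gives

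$$
\|H\|_*\le\sum_{i<T\rho}3^{i+1}\varepsilon^{\kappa/2-i}\le\varepsilon^{\kappa/2-2T\rho}.
$$

The polynomial

$$
\chi=1-\prod_{w'\text{ near}}\big(1-\varphi^2/\varphi(w')^2\big)^\rho
$$

is divisible by $\varphi^2$. From $\|\varphi\|_*\le3$ and Step A, we get $\|\chi/\varphi^2\|_*\le(1+9\theta_T^{-2})^{T\rho}\le\theta_T^{-3T\rho}$. Put $h_+=h+\Pi H\chi/\varphi^2$. Then

$$
\|h_+-h\|_*\le\varepsilon^{\kappa/2-2T\rho-3T\rho B^T}\le\varepsilon .
$$

Replacing $(\psi,h)$ by $(\psi_+,h_+)$ changes the function (5.1) by

$$
\Pi\,(H-S)-\Pi H\,(1-\chi).
$$

At old and far points, $\Pi$ vanishes to order $\rho$. At near points, both $H-S$ and $1-\chi$ vanish to order $\rho$. All answers are therefore preserved, and the phase is complete.

*Step D: the limit.* The functions $\varphi$, $\psi$ and $h$ converge in the norm $\|\cdot\|_*$. The limit (5.1) is analytic on $(-2,2)^2$ and agrees with all the answers. So the method generates the same points for it. By (5.2), $\varphi$ and $\psi$ have exactly one common zero $w^*$ in $Q$. It is interior, and its abscissa is $\lim z_j$. Also $\|w-w^*\|=O(|\varphi|+|\psi|)$ on $Q$, which gives the growth estimate.

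By (5.2), $\partial_yf=\varphi\,\big(2(1+h)\partial_y\varphi+\varphi\,\partial_yh\big)$ has the sign of $\varphi$. Hence a KKT point has $|y|<1$ and $\varphi=0$. At such a point $\partial_xf$ has the sign of $\psi$, so $|x|<1$ and $\psi=0$. This proves (i).

Finally, $w^k$ belongs to phase $j=\lfloor k/T\rfloor$. By (5.3),

$$
\|w^k-w^*\|\ge3\varepsilon_{j+1}\ge\exp\big(-B|\ln\varepsilon_0|\,\tau^k\big),
$$

which is (ii). □

**Remark 5.1.** After multiplication by a semialgebraic $C^3$ cutoff which equals one near $Q$ and has its support in $(-2,2)^2$, the function $f$ defines a problem satisfying (A1) and (A2). Consider any deterministic feasible method which uses derivatives of bounded order and evaluates the objective at its iterates. Suppose that it eventually makes at most a fixed number of evaluations per iteration, the same for all problems. By Theorem 5.1, it cannot converge quadratically, or with any other fixed order above one, on the whole class of Theorem 4.2.

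## 6. Concluding remarks

For subanalytic $C^3$ data and bounded iterates, Algorithm 2.1 converges Q-superlinearly and eventually solves one SLE per iteration. It needs none of the linear independence, second order and complementarity assumptions of [17]. For sufficiently smooth data, subanalyticity can be replaced by the MFCQ and growth of any finite order at one accumulation point. Without a constraint qualification, the limit is guaranteed only to be an AKKT point of (P) or of the violation problem. Theorem 5.1 shows that, for deterministic feasible methods using derivatives of bounded order, the order must depend on the problem.

These results are theoretical. The exponents in the algorithm were chosen to simplify the proofs and are far too large for ordinary floating point arithmetic. We have no bound on the number or cost of the restarts, and we report no numerical experiments. We also leave open the best attainable order as a function of the growth exponent $\kappa$.
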